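\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Exa}[The]{Example}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\numberwithin{The}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RV}{\mathrm{RV}}

\begin{document}
\title{Universal Distributions for Operator Regular Variation with Diagonal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate Liouville distribution with a regularly varying driving function has a tail limit for every positive diagonal operator index, but only $2^d-1$ limiting measures arise in this way. We determine how far such a result can go, by characterizing the families of limits with positive decay rates that one distribution on $(0,\infty)^d$ can have under diagonal scalings with regularly varying entries. For vague convergence on the open orthant and $d\ge3$, we construct a universal density: for every positive index, it has every such limit that possesses a second diagonal scaling symmetry. Countably many types of other limits can be added, and no more. For $d=2$ there is exactly one further restriction: outside countably many directions, the limit is a product of powers whose exponents form a Baire class one function of the direction. For hidden regular variation on upper orthants, the answer is the same with one additional monotonicity condition on the decay rates.
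\end{abstract}

\section{Introduction}
\label{S1}

Operator scaling allows the components of a random vector to become extreme at different rates \cite{MS01}. With diagonal operators, regular variation of a positive random vector $X$ takes the form
\[
\frac{\PP(X\in b(t)\,\cdot\,)}{V(t)}\to\mu,\qquad t\to\infty,
\]
where the entries $b_l$ of $b$ are regularly varying with indices $\alpha_l>0$ and $V$ is regularly varying with index $-\rho<0$ \cite{Resnick07, Li25}. The operator tail index is $\mbox{DIAG}(\alpha_l)$. If the convergence takes place on $[0,\infty)^d\setminus\{0\}$ and no margin of $\mu$ degenerates, the margins of $X$ dictate the scaling and there is essentially one limit. On the open orthant $\OO=(0,\infty)^d$, different scalings see different parts of the tail, and many limits may coexist.

Li \cite{Li23} showed that a Liouville density, proportional to
\begin{equation}
\label{Liouville}
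g\Big(\sum_{l=1}^dx_l\Big)\prod_{l=1}^dx_l^{c_l-1},\qquad x\in\OO,
\end{equation}
with $g$ regularly varying, has a limit for \emph{every} index $\alpha\in\OO$, and he drew attention to the variety of these limits. They comprise $2^d-1$ measures. We ask which families of limits a single distribution can have, and we answer this for every $d\ge2$. Call a limit flexible if it is also homogeneous under a second one-parameter group of diagonal scalings, and rigid otherwise. For $d\ge3$ and vague convergence on $\OO$, one density has \emph{all} flexible limits for \emph{all} indices, together with any countable list of rigid ones. Nothing more is possible. For $d=2$ no such density exists, and the possible families are described by a Baire class condition (Theorem \ref{main}). Theorem \ref{hidden} gives the corresponding characterization for hidden regular variation, where joint survival probabilities must converge as well. In both cases the margins can be made standard Pareto exactly when every prescribed limit has $\rho\ge\max_l\alpha_l$.

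After taking logarithms, a scaling is a curve with an asymptotic direction, and the limit is what one sees from that curve. We place the density on a thickened tree of curves. A second symmetry lets two curves drift apart without disturbing the view from either. Once apart, they must be able to pass each other, and this requires $d\ge3$. Section \ref{S2} turns these two observations into necessary conditions. The constructions, which are the main contribution, are given in Sections \ref{S3} and \ref{S4}.

Earlier examples of coexisting limits use different cones. Mitra and Resnick \cite{MR10} prescribe limits on finitely many nested cones, and Lindskog, Resnick and Roy \cite{LRR14} find a sequence of limits in a sequence space. Wadsworth and Tawn \cite{WT13} consider all power scalings at once and obtain bivariate product limits under a smoothness assumption. Hashorva \cite{H26} requires one common limit for all diverging thresholds. Doeblin's universal laws for sums \cite{D40} reach their limits along subsequences, whereas our limits hold as $t\to\infty$. Our necessary conditions adapt known arguments. The counting argument for rigid limits is of the kind used for unique blow-ups by Del Nin \cite{DN21} and De Masi \cite{DM25}. The planar condition is a version of Bagemihl's ambiguous point theorem \cite{B55} and of the theorems of Kaczynski and McMillan on boundary functions \cite{K66, M66}. Piranian \cite{P57} showed that Bagemihl's theorem fails in three dimensions.

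Throughout, $d\ge2$, and $\RV_\gamma$ is the class of positive functions that are regularly varying at infinity with index $\gamma$ \cite{BGT87}. Products, quotients, logarithms and inequalities of vectors act on each coordinate, and $t^\alpha=(t^{\alpha_1},\dots,t^{\alpha_d})$. For $a\in(0,\infty)^{d-1}$ we write $\bar a=(a,1)$. A function on a set $D\subseteq\R$ is of Baire class one if the preimage of each open set is an $F_\sigma$ set relative to $D$.

\section{Restrictions on the limits of one distribution}
\label{S2}

We use two modes of convergence. The second is that of hidden regular variation with the coordinate hyperplanes removed \cite{LRR14}.

\begin{Def}
A \emph{tail limit} is a triple $(\alpha,\rho,\mu)$, where $\alpha\in\OO$, $\rho>0$, and $\mu$ is a non-zero Radon measure on $\OO$ with $\mu(t^\alpha\,\cdot\,)=t^{-\rho}\mu$ for all $t>0$. A random vector $X$ in $\OO$ \emph{attains} it if there are $b_l\in\RV_{\alpha_l}$ and $V\in\RV_{-\rho}$ such that
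\begin{equation}
\label{conv}
\frac{\mathbb{E}\,\varphi(X/b(t))}{V(t)}\to\int\varphi\,d\mu
\end{equation}
for all continuous $\varphi$ with compact support in $\OO$. The tail limit is \emph{proper} if $\mu([1,\infty)^d)<\infty$. It is \emph{strongly attained} if it is proper and \eqref{conv} holds for all bounded continuous $\varphi$ that vanish outside some $[\epsilon,\infty)^d$, $\epsilon>0$.
\end{Def}

Replacing $t$ by a power of $t$ multiplies $(\alpha,\rho)$ by a constant. We therefore always take $\alpha=\bar a$, and call $a$ the \emph{slope}.

\begin{Def}
A tail limit is \emph{flexible} if, for some $\gamma\in\R^d$ that is not a multiple of $\alpha$, the measure $\mu(t^\gamma\,\cdot\,)$ is proportional to $\mu$ for all $t>0$. Otherwise it is \emph{rigid}. The \emph{type} of $(\alpha,\rho,\mu)$ consists of the triples $(\alpha,\rho,c\mu(x\,\cdot\,))$ with $c>0$ and $x\in\OO$.
\end{Def}

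In either mode, attainment depends only on the type.

\begin{Exa}
\label{exa}
In \eqref{Liouville}, let $c_l>0$ and $g\in\RV_{-\beta}$ with $\beta>\sum_lc_l$. Let $J$ be the set of $l$ for which $\alpha_l$ is maximal. By \cite[Theorem 3.2]{Li23}, the scaling $b(t)=t^\alpha$ gives the limit
\[
\mu_J(dx)=\Big(\sum_{l\in J}x_l\Big)^{-\beta}\prod_{l=1}^dx_l^{c_l-1}\,dx,
\qquad \rho=\beta\max_l\alpha_l-\sum_lc_l\alpha_l .
\]
If some $l\notin J$, then $\mu_J$ is homogeneous in $x_l$ alone, and it is flexible but not proper. If $J=\{1,\dots,d\}$, it is rigid, because $\log\sum_le^{s\gamma_l}$ is affine in $s$ only when all $\gamma_l$ are equal.
\end{Exa}

Write $\log x=(y,s)\in\R^{d-1}\times\R$, and let $\nu$ be the image of $\mu$ under $\log$. By homogeneity, there is a unique non-zero Radon measure $\kappa$ on $\R^{d-1}$, the \emph{profile}, such that
\begin{equation}
\label{profile}
\int\varphi\,d\nu=\int_\R\int_{\R^{d-1}}\varphi(v+ha,h)\,e^{-\rho h}\,\kappa(dv)\,dh .
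\end{equation}
We also denote the tail limit by $(a,\rho,\kappa)$. Subtracting a multiple of $\alpha$ from $\gamma$ shows that it is flexible if and only if
\begin{equation}
\label{flex}
\kappa(\,\cdot+tw)=e^{\theta t}\kappa,\qquad t\in\R,
\end{equation}
for some unit vector $w\in\R^{d-1}$ and some $\theta\in\R$. For $d=2$ we may take $w=1$, and flexibility means that
\begin{equation}
\label{product}
\mu(dx)=c\,x_1^{p_1-1}x_2^{p_2-1}\,dx,\qquad p_1=\theta,\quad ap_1+p_2=-\rho .
\end{equation}

\begin{The}
\label{nec}
Suppose that one random vector attains every member of a family $\FF$ of tail limits. Then the following conditions hold.
\begin{itemize}
\item[\rm(C1)] The rigid members of $\FF$ belong to countably many types.
\item[\rm(C2)] If $d=2$, there is a countable set $N$ such that every member with slope $a\notin N$ has the form \eqref{product}, with $p=p(a)$ determined by $a$. The function $p$ is of Baire class one on the set $D$ of these slopes.
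\end{itemize}
If every member is strongly attained, then in addition:
\begin{itemize}
\item[\rm(C3)] $\rho\le\rho'\max_l(\alpha_l/\alpha'_l)$ for any members $(\alpha,\rho,\mu)$ and $(\alpha',\rho',\mu')$.
\end{itemize}
\end{The}

\noindent
{\sl Proof.} Let $P$ be the law of $\log X$, and write $S_u\nu=\nu(u+\cdot\,)$. For each member, replace the $b_l$ by asymptotically equivalent continuous, strictly increasing functions, and reparametrize so that $b_d(t)=t$. This gives a continuous curve $y(s)$ with
\[
y(s)/s\to a,\qquad S_{(y(s),s)}P/V(e^s)\to\nu\ \mbox{ vaguely}.
\]

(C1) Consider the non-zero Radon measures on $\R^d$ modulo positive factors, with the quotient of the vague topology. The quotient map is open. Hence this space has a countable base, and $[\nu_n]\to[\nu]$ means that $c_n\nu_n\to\nu$ for some $c_n>0$. In particular, limits are unique and translations act continuously.

Take a rigid member. The closed subgroup $\{v\in\R^{d-1}:S_{(v,0)}[\nu]=[\nu]\}$ contains no line, so it is discrete and misses the sphere $|v|=r$ for some rational $r>0$. By compactness of the sphere, $[\nu]$ has a basic neighbourhood $U$ with
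\begin{equation}
\label{sep}
S_{(v,0)}U\cap U=\emptyset\quad\mbox{whenever }|v|=r .
\end{equation}
Choose an integer $n$ with $S_{(y(s),s)}[P]\in U$ for all $s\ge n$, and a rational vector $q$ with $|y(n)-q|<r/2$.

There are countably many quadruples $(r,U,n,q)$. Suppose that two rigid members, with curves $y,\tilde y$ and measures $\nu,\tilde\nu$, have the same quadruple. Then $|\tilde y(n)-y(n)|<r$, and \eqref{sep} excludes $|\tilde y(s)-y(s)|=r$ for $s\ge n$. Thus $\tilde y-y$ is bounded, and the slopes agree. If $v$ is a limit point of $\tilde y(s)-y(s)$ as $s\to\infty$, then $[\tilde\nu]=S_{(v,0)}[\nu]$. The two members therefore have the same type.

(C2) Fix a non-zero, compactly supported, continuous $\varphi\ge0$ on $\R^2$, and put
\[
M(u)=\int\varphi\,d(S_uP)+e^{-|u|^2},\qquad
G(u)=\Big(\log\frac{M(u+e_1)}{M(u)},\ \log\frac{M(u+e_2)}{M(u)}\Big).
\]
The function $G$ is continuous, and $G(y(s),s)\to p$ along the curve of a member of the form \eqref{product}.

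Let $K$ be a closed disc with rational centre and radius, and let $n\ge1$. Consider the continuous curves that satisfy $|y(s)|\le s^2$ and $G(y(s),s)\in K$ for all $s\ge n$, and that have a slope $\lim y(s)/s\in(0,\infty)$. Let $Z(K,n)$ be the closure of the set of their slopes. It increases with $n$.

We claim that $Z(K,n)\cap Z(K',n)$ is finite if $K\cap K'=\emptyset$. The starting points $y(n)$ of the two kinds of curves lie in disjoint compact sets. Cover each of these sets by finitely many intervals, so that no interval of the first cover meets one of the second. Fix one interval from each cover. Curves of different kinds cannot cross, so every slope from the left interval is at most every slope from the right one. The closures of these two sets of slopes share at most one point. This proves the claim.

Let $N$ consist of all these finite intersections and the slopes of the rigid members. It is countable by (C1). Take a member with slope $a\notin N$ and exponent $p$. If $p$ is interior to $K$, then $a\in Z(K,n)$ for large $n$. Conversely, $a\in Z(K,n)$ implies $p\in K$, since otherwise $p$ is interior to a disc $K'$ disjoint from $K$, and $a\in N$. Hence $a$ determines $p$, and for open $U\subseteq\R^2$,
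\[
\{a\in D:p(a)\in U\}=D\cap\bigcup_{K\subseteq U}\bigcup_nZ(K,n).
\]

(C3) Let $q>\max_l(\alpha_l/\alpha'_l)$. Then $b(t)\le b'(t^q)$ for large $t$, where primes refer to the second member. Strong attainment gives constants $c,C>0$ with
\[
cV'(t^q)\le\PP(X\ge b'(t^q))\le\PP(X\ge b(t))\le CV(t)
\]
for large $t$. Comparing indices yields $\rho\le q\rho'$.
\hfill $\Box$

\section{Densities with prescribed limits}
\label{S3}

We now show that (C1) and (C2) are sufficient. The limits to be attained are first encoded in a tree.

\begin{Def}
A \emph{labelled tree} is a rooted tree with finite levels $\Lambda_0,\Lambda_1,\dots$, in which every node has a child. Each node $i$ carries a slope $a_i\in(0,\infty)^{d-1}$, a continuous profile $k_i\ge0$ on $\R^{d-1}$, and a \emph{rate} $R_i$, which is a positive, locally Lipschitz function on $(0,\infty)^{d-1}$. We impose two requirements.
\begin{enumerate}
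\item If $i$ has more than one child, then $k_i(v)\,dv$ satisfies \eqref{flex} with a specified pair $(w_i,\theta_i)$.
\item If $d=2$, each level is linearly ordered so that the slopes and the parent map $i\mapsto i^-$ are non-decreasing.
\end{enumerate}
A branch $(i_n)$, $i_n\in\Lambda_n$, \emph{converges} to the tail limit $(a,\rho,\kappa)$ if $a_{i_n}\to a$, if $k_{i_n}(v)\,dv\to\kappa$ vaguely, and if $R_{i_n}$ converges locally uniformly to a function with value $\rho$ at $a$.
\end{Def}

\begin{Pro}
\label{tree}
For every labelled tree there is a density $f$ on $\OO$ that attains the limit of every convergent branch. If the profiles along the branch converge locally uniformly, then also
\begin{equation}
\label{dens}
\frac{f(b(t)x)\prod_lb_l(t)}{V(t)}\to\frac{d\mu}{dx}(x)\quad\mbox{locally uniformly on }\OO .
\end{equation}
\end{Pro}

\noindent
{\sl Proof.} (1) We first move from each parent to its children without collisions. By induction on $n$, we choose perturbed slopes $\hat a_i$, distinct within each level, with $\hat a_i=a_i$ at the root. For $i\in\Lambda_n$, $n\ge1$, we define a Lipschitz path $(a_i(\tau),\rho_i(\tau))$, $0\le\tau\le3$, in three parts.
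\begin{itemize}
\item On $[0,1]$, put
\[
a_i(\tau)=\hat a_{i^-}+\tau\epsilon_iw_{i^-},\qquad
\rho_i(\tau)=R_{i^-}(\hat a_{i^-})-\tau\epsilon_i\theta_{i^-}.
\]
Siblings receive distinct numbers $\epsilon_i$. For an only child, the terms containing $\epsilon_i$ are omitted.
\item On $[1,2]$, keep $a_i(\tau)$ fixed and move $\rho_i(\tau)$ linearly to $R_i(a_i(1))$.
\item On $[2,3]$, move $a_i(\tau)$ linearly to $\hat a_i$, with $\rho_i(\tau)=R_i(a_i(\tau))$.
\end{itemize}
Take the $\epsilon_i$ so small that $|\epsilon_i|(1+|\theta_{i^-}|)\le1/n$, that slopes and rates stay positive, and that children of different parents have different slopes throughout $[0,1]$. The points $a_i(1)$ are then distinct.

Next choose the $\hat a_i$, with $|\hat a_i-a_i|\le1/n$, so that for $i\ne j$
\begin{equation}
\label{generic}
\hat a_i-\hat a_j\ \mbox{ is not a non-positive multiple of }\ a_i(1)-a_j(1).
\end{equation}
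If $d\ge3$, almost every choice works, because a half-line is a null set in $\R^{d-1}$. If $d=2$, take the $\hat a_i$ strictly increasing along each level, and the $\epsilon_iw_{i^-}$ strictly increasing among siblings. Then $a_i(1)$ is strictly increasing along the level, and \eqref{generic} holds.

Call $i,j\in\Lambda_n$ \emph{related at} $\tau$ if $i=j$, or if they are siblings and $\tau<1$. By \eqref{generic} and compactness, $|a_i(\tau)-a_j(\tau)|$ is bounded away from zero over all unrelated pairs of the level.

(2) We run these paths slowly, and late. Choose $\eta_n>0$ so that $\eta_n$ times the Lipschitz constant of each path of level $n$ is at most $1/n$. Then choose $T_n\ge1$ large, with $\sqrt{T_n}\ge T_{n-1}e^{3/\eta_{n-1}}$ if $n\ge2$, and put
\[
\tau_n(s)=\min\{3,\ \eta_n\log^+(s/T_n)\}.
\]
For $T_n\le s<T_{n+1}$, $\tau=\tau_n(s)$ and $i\in\Lambda_n$, define
\begin{equation}
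\label{F}
F(y,s)=e^{-s\rho_i(\tau)}\,k\big(y-sa_i(\tau)\big)\quad\mbox{on the ball }|y-sa_i(\tau)|\le n,
\end{equation}
where $k=k_{i^-}$ if $\tau<1$ and $k=k_i$ if $\tau\ge1$. Put $F=0$ elsewhere.

If $T_n$ is large, the balls of unrelated nodes are disjoint for all $s\ge\sqrt{T_n}$. For siblings and $\tau<1$, the symmetry \eqref{flex} turns the right side of \eqref{F} into
\[
e^{-sR_{i^-}(\hat a_{i^-})}\,k_{i^-}(y-s\hat a_{i^-}),
\]
which depends only on the parent. Thus $F$ is well defined.

The mass of $F$ on $\{T_n\le s<T_{n+1}\}$ is at most $C_ne^{-c_nT_n}$, where $C_n,c_n>0$ do not depend on $T_n$ or $T_{n+1}$. We can therefore arrange that
\begin{equation}
\label{mass}
\int_{\{T_n\le s<T_{n+1}\}}F\le e^{-n\sqrt{T_n}} .
\end{equation}
Then $\int F<1$. Spread the missing mass over the unit cube, and take the result as the density of $\log X$. Note for later use that, at each level, $|\epsilon_i|$, $|\hat a_i-a_i|$ and $\eta_n$ can be taken as small as we please, in this order, and then $T_n$ as large as we please.

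(3) Let $(i_n)$ converge to $(a,\rho,\kappa)$. For $T_n\le s<T_{n+1}$ put
\[
y(s)=s\,a_{i_n}(\tau_n(s)),\qquad z(s)=-s\,\rho_{i_n}(\tau_n(s)).
\]
These functions are continuous at each $T_n$, and locally Lipschitz. The paths $(a_{i_n}(\cdot),\rho_{i_n}(\cdot))$ converge uniformly to $(a,\rho)$. By the choice of $\eta_n$, we get $y'(s)\to a$ and $z'(s)\to-\rho$ outside a null set. Hence
\[
b(t)=(e^{y(\log t)},t),\qquad V(t)=e^{z(\log t)}
\]
are regularly varying with the required indices. For $(v,h)$ in a fixed compact set and $s$ large, \eqref{F} gives
\[
e^{-z(s)}F(y(s)+v,s+h)=e^{z(s+h)-z(s)}\,k_{[s+h]}\big(v-y(s+h)+y(s)\big),
\]
where $k_{[s]}$ is the profile that the branch uses at time $s$. Here $z(s+h)-z(s)\to-\rho h$ and $y(s+h)-y(s)\to ha$ locally uniformly in $h$, and $k_{[s]}(v)\,dv\to\kappa$ vaguely. Integrate against a test function, first in $v$ and then in $h$. Bounded convergence gives the limit \eqref{profile}, which proves \eqref{conv}. If the profiles converge locally uniformly, the same identity proves \eqref{dens}.
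\hfill $\Box$

\begin{The}
\label{main}
A family $\FF$ of tail limits is attained by one random vector if and only if it satisfies {\rm(C1)} and, when $d=2$, {\rm(C2)}. The vector can be chosen with a density that satisfies \eqref{dens} for every member whose measure has a continuous density. In particular, for $d\ge3$ one density attains all flexible tail limits, and for $d=2$ none does.
\end{The}

\noindent
{\sl Proof.} Necessity is Theorem \ref{nec}. For sufficiency, we build a labelled tree with a convergent branch for each type in $\FF$.

(1) Fix a countable set of non-negative, compactly supported, continuous functions on $\R^{d-1}$, such that every function of this kind is a uniform limit of members of the set with supports in a common compact set. Let $\mathcal D$ consist of the profiles
\begin{equation}
\label{D}
k(v)=e^{\theta\langle w,v\rangle}\,\psi\big(v-\langle w,v\rangle w\big),
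\end{equation}
with $\psi$ in this set, $\theta$ rational, and $w$ in a countable dense set of unit vectors. Each satisfies \eqref{flex}.

A flexible profile $\kappa$ is a product $e^{\theta t}dt\otimes\kappa'$ on $\R w\oplus w^\perp$. Multiply $\kappa'$ by a continuous cutoff function with values in $[0,1]$, mollify it in $w^\perp$, and replace the resulting $(w,\theta,\psi)$ by a nearby triple from the countable set. This yields an \emph{approximating sequence} $k^{(m)}\in\mathcal D$ that converges vaguely to $\kappa$, and locally uniformly if $\kappa$ has a continuous density. For a rigid profile, cutting off and mollifying in $\R^{d-1}$ gives a compactly supported approximating sequence with the same convergence properties.

(2) For a non-empty countable set $A$ of slopes, we define a tree $\mathcal T(A)$. Enumerate $A$, $\mathcal D$ and the positive rationals, the last being regarded as constant rates. Let $\mathcal L_n$ be the finite set of labels formed from the first $n+1$ terms of each list. The root is called free and has a label from $\mathcal L_0$. Every free node of level $n-1$ has one free child for each label in $\mathcal L_n$.

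Also enumerate representatives $(a,\rho,\kappa)$ of the rigid types in $\FF$ whose slopes lie in the closure of $A$. For the $m$th one, give an extra child to one free node $m$ generations below the root. This child starts an infinite chain that never branches. Label the chain with slope $a$, constant rate $\rho$, and an approximating sequence for $\kappa$. All levels are finite, and the chain converges to $(a,\rho,\kappa)$.

Now let $(a,\rho,\kappa)$ be any flexible tail limit with $a$ in the closure of $A$. Approximate its three components from the three lists. By repeating terms, we can ensure that the $n$th approximating label is in $\mathcal L_n$ for all large $n$. So a branch of free nodes converges to $(a,\rho,\kappa)$. For $d\ge3$, take for $A$ the rational slopes and apply Proposition \ref{tree}.

(3) Let $d=2$. Enlarge $N$ to a dense set $\{q_1,q_2,\dots\}\subset(0,\infty)$, and shrink $D$ accordingly. The points $q_1,\dots,q_n$ cut $(0,\infty)$ into $n+1$ open intervals. Make each such interval $I$ a node of level $n$, with any slope $a_I\in I$. Its parent is the interval of level $n-1$ that contains it. For each $m$, attach $\mathcal T(\{q_m\})$ with its root at level $m$, as a child of the interval of level $m-1$ that contains $q_m$. Order each level by slope, breaking ties lexicographically inside each attached tree. The parent map is then non-decreasing. By (2), the attached trees account for all members with slope in $N$.

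It remains to label the intervals. For each open disc $U$ with rational centre and radius, write $p^{-1}(U)$ as a countable union of sets $Z\cap D$ with $Z$ closed. Enumerate all the resulting pairs as $(Z_j,U_j)$, $j\ge1$. For an interval $I$ of level $n$, take the largest $m\in\{0,\dots,n\}$ for which
\[
\bigcap\{U_j:\ j\le m,\ Z_j\cap I\ne\emptyset\}\ne\emptyset,
\]
an empty family having intersection $\R^2$. Choose $p_I$ in this intersection. Give $I$ the profile $e^{p_{I,1}v}$ and the constant rate $\max\{-a_Ip_{I,1}-p_{I,2},\,2^{-n}\}$.

Let $a\in D$, and let $I_n$ be the interval of level $n$ that contains it. These intervals shrink to $a$. Fix $j$ with $a\in Z_j$. For large $n$, the only sets among $Z_1,\dots,Z_j$ that meet $I_n$ are those containing $a$, and their discs all contain $p(a)$. Hence $m\ge j$ and $p_{I_n}\in U_j$. Since $U_j$ can be an arbitrarily small disc containing $p(a)$, we get $p_{I_n}\to p(a)$. The branch $(I_n)$ thus converges to \eqref{product} with $c=1$, and Proposition \ref{tree} completes the proof.
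\hfill $\Box$

\begin{Rem}
\begin{enumerate}
\item For $d\ge3$, one density has all the flexible limits of Example \ref{exa}, for all parameters $(\beta,c_1,\dots,c_d)$ at once. For $d=2$, (C2) prevents a distribution from having all the limits of even two Liouville distributions with different parameters.
\item The rigid limits in Example \ref{exa} have different types for different parameters, as one sees by letting each $x_l\to0$. In every dimension, one distribution can have the rigid limits for any countable set of parameters, but not for an uncountable set.
\end{enumerate}
\end{Rem}

\section{Hidden regular variation with prescribed limits}
\label{S4}

For strong attainment it is no longer enough to keep the branches apart. The upper orthant based at a point of one branch is entered by many others, and their mass must be negligible. Condition (C3) is exactly what makes this possible.

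\begin{The}
\label{hidden}
A family $\FF$ of proper tail limits is strongly attained by one random vector if and only if it satisfies {\rm(C1)}, {\rm(C3)} and, when $d=2$, {\rm(C2)}. The vector can be chosen with a density.
\end{The}

\noindent
{\sl Proof.} Necessity is Theorem \ref{nec}. For sufficiency, assume $\FF\ne\emptyset$. We modify the tree from the proof of Theorem \ref{main}, and then prove tightness.

(1) We first choose the rates. As in McShane's extension formula, put
\[
R(a)=\inf_{(\alpha',\rho',\mu')\in\FF}\ \rho'\max_l\frac{\bar a_l}{\alpha'_l},
\qquad R^{(n)}(a)=R(a)+2^{-n}\sum_{l=1}^d\bar a_l .
\]
By (C3), $R(a)=\rho$ for every member $(a,\rho,\kappa)$. Also $R(a)\le R(a')\max_l(\bar a_l/\bar a'_l)$ for all $a,a'$, so $R$ is positive and locally Lipschitz. For $R^{(n)}$ the same inequality holds, and it is strict when $a\ne a'$.

Call two states $(a,\rho)$ and $(a',\rho')$ \emph{incomparable} if
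\begin{equation}
\label{incomp}
\min_l\frac{\bar a'_l}{\bar a_l}<\frac{\rho'}{\rho}<\max_l\frac{\bar a'_l}{\bar a_l}.
\end{equation}
Equivalently, each of the vectors $\bar a/\rho$ and $\bar a'/\rho'$ exceeds the other in some coordinate. Distinct points on the graph of $R^{(n)}$ are incomparable. Give every node of level $n$ the rate $R^{(n)}$.

Put $H_a(v)=\max\{0,-v_1/a_1,\dots,-v_{d-1}/a_{d-1}\}$, and consider the condition
\begin{equation}
\label{space}
\theta<\rho H_a(w)\quad\mbox{and}\quad-\theta<\rho H_a(-w),
\end{equation}
which is open in $(a,\rho,w,\theta)$. It always holds for $w=e_1$ and $\theta=-\rho/(2a_1)$. If a free node or an interval node $i\in\Lambda_n$ violates \eqref{space} at $(a,\rho)=(a_i,R^{(n)}(a_i))$, replace its profile by $e^{\theta v_1}$, with this default pair $(w,\theta)$.

(2) Next we choose a branch for a member $(a,\rho,\kappa)$, or for the representative of its type. Fix slopes $a_{i_n}\to a$ as in the proof of Theorem \ref{main}. The bounds $1/n$ in the proof of Proposition \ref{tree} give a sequence $\delta_n\downarrow0$ such that, for large $n$,
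\begin{equation}
\label{delta}
|y'(s)-a|+|z'(s)+\rho|\le\delta_n\quad\mbox{for almost all }s\ge\sqrt{T_n}.
\end{equation}
This sequence depends only on the chosen slopes and on $R$, so it is known before the profiles are chosen. Put $W=e^{-\rho H_a}$, and fix $C$ such that, for small $\delta>0$,
\begin{equation}
\label{weight}
e^{-(\rho-\delta)H_{a+\delta}(v)}\le e^{C\delta|v|}W(v),
\end{equation}
where $\delta$ is added to each coordinate of $a$. We claim that the branch can be chosen to converge to $(a,\rho,\kappa)$ and to satisfy
\begin{equation}
\label{UI}
\lim_{r\to\infty}\limsup_{n\to\infty}\int_{|v|>r}e^{C\delta_n|v|}\,W(v)\,k_{i_n}(v)\,dv=0 .
\end{equation}

By \eqref{profile}, $\int W\,d\kappa=\rho\,\mu([1,\infty)^d)<\infty$. The function $H_a$ is Lipschitz and positively homogeneous. If $\kappa$ is flexible, it follows that $\int_\R e^{\theta t-\rho H_a(tw)}dt<\infty$, which is \eqref{space}. Consequently $Wk$ decays exponentially for a profile $k$ of the form \eqref{D} with this pair $(w,\theta)$. The decay is uniform under small changes of $(w,\theta)$, for bounded $\psi$ with supports in a fixed compact set.

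We can therefore choose the approximating sequence so that $Wk^{(m)}dv\to W\,d\kappa$ weakly as finite measures. Indeed, dominated convergence applies to the cutoff. It applies to the mollification because $\log W$ is Lipschitz, and to the change of $(w,\theta,\psi)$ by the uniform decay. A diagonal choice combines these steps. For a rigid profile only the first two are needed. Each $Wk^{(m)}$ decays exponentially, and in the flexible case each $k^{(m)}$ may be assumed to satisfy \eqref{space} at $(a,\rho)$.

Now take $k_{i_n}=k^{(m(n))}$, where $m(n)\to\infty$ so slowly that
\[
\int(e^{C\delta_n|v|}-1)\,Wk^{(m(n))}\,dv\to0 .
\]
Together with weak convergence, this gives \eqref{UI}. For a rigid type, this is how we label its chain. For a branch of free nodes, we slow $m(n)$ further, so that for large $n$ the profile is available at level $n$ and satisfies \eqref{space} at $(a_{i_n},R^{(n)}(a_{i_n}))$. It has then not been replaced in (1). Finally, for a branch of intervals when $d=2$, we have $p_{I_n,1}\to\theta$. By \eqref{space}, only finitely many of its profiles were replaced, and the integrands in \eqref{UI} eventually have a common exponentially decaying bound. This proves the claim.

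(3) We carry out the construction of Proposition \ref{tree} so that nodes unrelated at $\tau$ have incomparable states $(a_i(\tau),\rho_i(\tau))$. Take each $\hat a_i$ so close to $a_i$ that \eqref{space} persists at branching nodes. Children of different parents start at distinct points of the graph of $R^{(n-1)}$, so they remain incomparable on $[0,1]$ if the $\epsilon_i$ are small.

At $\tau=1$, two siblings have states of the form $(a,\rho)$ and $(a+tw,\rho-t\theta)$, with $t\ne0$, close to the state of their parent. The left inequality in \eqref{incomp} then reads $t\theta<\rho H_a(tw)$, which follows from \eqref{space}. Exchanging the siblings gives the right inequality. On $[2,3]$ all states are distinct points of the graph of $R^{(n)}$. On $[1,2]$ the slopes are fixed, and \eqref{incomp} is a pair of linear inequalities in $(\rho,\rho')$ that hold at both endpoints.

Write $\xi_i(\tau)=\bar a_i(\tau)/\rho_i(\tau)$. By compactness, there is $c\in(0,1)$, depending on $n$, such that whenever $i,j\in\Lambda_n$ are unrelated at $\tau$, some coordinate $l$ satisfies $\xi_{i,l}(\tau)\ge(1+3c)\xi_{j,l}(\tau)$. Let $K$ be twice the ratio of the largest to the smallest value of $\rho_i(\tau)$ on level $n$.

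Let $\sqrt{T_n}\le s\le s'$, $\tau=\tau_n(s)$ and $\tau'=\tau_n(s')$. Suppose that $j$ is unrelated to $i$ at $\tau'$, and that the ball of $j$ at time $s'$ meets the orthant $s\bar a_i(\tau)+[0,\infty)^d$. We can ensure that
\begin{equation}
\label{gap}
s'\rho_j(\tau')\ge(1+c)\,s\rho_i(\tau).
\end{equation}
This is immediate if $s'>Ks$. Otherwise $|\tau'-\tau|\le\eta_n\log K$, so for small $\eta_n$ some $l$ satisfies $\xi_{i,l}(\tau)\ge(1+2c)\xi_{j,l}(\tau')$. Since the ball meets the orthant,
\[
s'\rho_j(\tau')\,\xi_{j,l}(\tau')+n\ge s\rho_i(\tau)\,\xi_{i,l}(\tau),
\]
and \eqref{gap} follows once $T_n$ is large.

By \eqref{gap}, $e^{s\rho_i(\tau)-s'\rho_j(\tau')}\le e^{-c's'}$, with $c'>0$ independent of $T_n$. Integrate this bound over $s'\ge\sqrt{T_n}$. For large $T_n$, the total mass that \eqref{F} assigns to all such balls is at most $n^{-1}e^{-s\rho_i(\tau)}$, uniformly in $i$ and in $s\ge\sqrt{T_n}$.

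(4) Fix a branch from (2). Its limit is attained, by Proposition \ref{tree}. We show that the measures $e^{-z(s)}F((y(s),s)+u)\,du$, restricted to $u\in[0,\infty)^d$, are tight as $s\to\infty$.

Let $\sqrt{T_n}\le s<\sqrt{T_{n+1}}$, with $n$ large. By \eqref{mass}, times beyond $T_{n+1}$ contribute at most $2e^{(2\rho-n-1)\sqrt{T_{n+1}}}$, which tends to zero. The motion of level $n-1$ has ended by time $\sqrt{T_n}$. So on the whole interval $[\sqrt{T_n},T_{n+1})$, the function $F$ is bounded by formula \eqref{F} for level $n$. By (3), the nodes unrelated to $i_n$ contribute at most $1/n$.

At time $s+h$, the related nodes all use the same function. In the coordinate $v=y-y(s+h)$, their joint normalized density is at most
\[
e^{-(\rho-\delta_n)h}\,(k_{i_{n-1}}+k_{i_n})(v),
\]
by \eqref{delta}. Also by \eqref{delta}, a point of the orthant satisfies $h\ge H_{a+\delta_n}(v)$. In view of \eqref{weight}, the region $|v|>r$ therefore contributes at most
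\[
\frac2\rho\int_{|v|>r}e^{C\delta_n|v|}\,W\,(k_{i_{n-1}}+k_{i_n})\,dv,
\]
which is controlled by \eqref{UI}. The region $|v|\le r$, $h>r'$ contributes at most
\[
\frac2\rho\,e^{-\rho r'/2}\int_{|v|\le r}(k_{i_{n-1}}+k_{i_n})\,dv,
\]
and this integral is bounded in $n$ by vague convergence. The remaining region corresponds to a bounded set of $u$. This proves tightness.

Finally, for each $\epsilon>0$ there is $q>0$ with $\epsilon b(t)\ge b(qt)$ for large $t$. The ratios $b(qt)/b(t)$ and $V(qt)/V(t)$ have finite positive limits. Tightness on $[1,\infty)^d$ thus implies tightness on $[\epsilon,\infty)^d$, and vague convergence becomes strong attainment.
\hfill $\Box$

\medskip
The next result shows that the abundance of limits can be produced by the copula alone.

\begin{Pro}
\label{Pareto}
In Theorems \ref{main} and \ref{hidden}, the vector can be chosen with $\PP(X_l>x)=1/x$ for all $x\ge1$ and all $l$ if and only if every member of $\FF$ satisfies $\rho\ge\max_l\alpha_l$.
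\end{Pro}

\noindent
{\sl Proof.} With these margins, \eqref{conv} gives $V(t)=O(1/b_l(t))$, so $\rho\ge\alpha_l$.

Conversely, assume the inequality. In Theorem \ref{hidden} it gives $R^{(n)}(a)>\max_l\bar a_l$ for all $a$. In Theorem \ref{main}, replace each rate $R_i(a)$ of level $n$ by $\max\{R_i(a),\max_l\bar a_l+2^{-n}\}$, which preserves convergence to members of $\FF$. For small $\epsilon_i$, all paths then satisfy $\rho_i(\tau)>\max_l\bar a_{i,l}(\tau)$. Given $\epsilon>0$, large $T_n$ make the function $F$ in \eqref{F} vanish outside $(0,\infty)^d$ and satisfy
\[
F(u)\le\epsilon\,(1+|u|)^{-d}e^{-\max_lu_l}.
\]
For small $\epsilon$, its marginal densities satisfy $F_l(x)\le e^{-x}/2$.

The deficits $e^{-x}-F_l(x)$, $x>0$, all have mass $M=1-\int F$. Normalize each deficit, and split it at its $(1-1/d)$-quantile into a lower and an upper conditional law. Choose one index uniformly at random. Draw that coordinate from its upper law and the others from their lower laws, independently. Add $M$ times the resulting density to $F$, in place of the mass on the unit cube. The margins of $\log X$ are now standard exponential. Since $\min_lu_l$ is bounded on the support of the added mass, no limit is affected.
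\hfill $\Box$

\begin{Rem}
\begin{enumerate}
\item Condition (C3) holds if all members have $\rho=\sum_l\alpha_l$, the decay rate for independent standard Pareto variables. For $d\ge3$, one distribution with standard Pareto margins therefore strongly attains every proper flexible limit with this rate, for every $\alpha$.
\item In the smooth setting of \cite{WT13}, with exact power scalings, the exponents of a bivariate product limit are given by the gradient of the decay rate. This link disappears when slowly varying factors are allowed. By Theorem \ref{hidden}, the rate $\rho=a+1$ is compatible with any Baire class one function $p(a)$ that has negative coordinates and satisfies $ap_1(a)+p_2(a)=-(a+1)$.
\end{enumerate}
\end{Rem}

\section{Concluding remarks}
\label{S5}

Liouville distributions have one tail limit for each diagonal index. In the plane this is close to the most that any distribution can do, since outside countably many slopes a limit must be a product of powers and is unique up to a constant factor. From dimension three on, a single density can have every flexible limit for every index. When joint survival probabilities are also required to converge, the only new constraint on proper limits is monotonicity of the decay rate.

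The constructions use the slowly varying factors in $b(t)$ in an essential way, because the exact scaling $t^\alpha$ yields at most one limit for each $\alpha$, up to a constant factor. Our densities are concentrated near a thin tree, apart from the mass used for normalization or to fit the margins, and no smoothness is claimed for them. We have also not treated non-commuting operators, for which rotations and shears provide further symmetries.

\begin{thebibliography}{99}

\bibitem{B55} Bagemihl, F.: Curvilinear cluster sets of arbitrary functions. Proc. Nat. Acad. Sci. U.S.A. 41, 379--382 (1955).

\bibitem{BGT87} Bingham, N.H., Goldie, C.M. and Teugels, J.L.: Regular Variation. Cambridge University Press (1987).

\bibitem{DN21} Del Nin, G.: Rectifiability of the jump set of locally integrable functions. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 22, 1233--1240 (2021).

\bibitem{DM25} De Masi, L.: Stratification of the single blow-up set for Radon measures. arXiv:2512.20498 (2025).

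\bibitem{D40} Doeblin, W.: Sur l'ensemble de puissances d'une loi de probabilit\'e. Studia Math. 9, 71--96 (1940).

\bibitem{H26} Hashorva, E.: Multiradial regular variation. arXiv:2609.23821 (2026).

\bibitem{K66} Kaczynski, T.J.: On a boundary property of continuous functions. Michigan Math. J. 13, 313--320 (1966).

\bibitem{Li23} Li, H.: Operator regular variation of multivariate Liouville distributions. arXiv:2307.03316 (2023).

\bibitem{Li25} Li, H.: Operator tail densities of multivariate copulas. arXiv:2512.19023 (2025).

\bibitem{LRR14} Lindskog, F., Resnick, S.I. and Roy, J.: Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. Probab. Surveys 11, 270--314 (2014).

\bibitem{M66} McMillan, J.E.: Boundary properties of functions continuous in a disc. Michigan Math. J. 13, 299--312 (1966).

\bibitem{MS01} Meerschaert, M.M. and Scheffler, H.-P.: Limit Distributions for Sums of Independent Random Vectors. Wiley (2001).

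\bibitem{MR10} Mitra, A. and Resnick, S.I.: Hidden regular variation: detection and estimation. arXiv:1001.5058 (2010).

\bibitem{P57} Piranian, G.: Ambiguous points of a function continuous inside a sphere. Michigan Math. J. 4, 151--152 (1957).

\bibitem{Resnick07} Resnick, S.I.: Heavy-Tail Phenomena: Probabilistic and Statistical Modeling. Springer (2007).

\bibitem{WT13} Wadsworth, J.L. and Tawn, J.A.: A new representation for multivariate tail probabilities. Bernoulli 19, 2689--2714 (2013).

\end{thebibliography}

\end{document}
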